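\documentclass{article}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=purple,citecolor=purple]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Fiedler Cuts from Gromov-Wasserstein Learning via a Single Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof, and a necessary correction, of the theorem of Chowdhury and Needham relating Gromov-Wasserstein graph partitioning to spectral clustering. Their theorem asserts that matching the large-time heat kernel of a graph to a two-node template separates the nodes by the sign of the Fiedler vector. As stated, this is false: their template has equal weights and always bisects the graph, and we exhibit a graph on twelve nodes where the conclusion fails at every time. We prove that the equally weighted template cuts the Fiedler vector at its median, and that the sign cut is recovered whenever the template has room for both sign classes. This covers every graph for which the original assertion holds. The proof compares a minimizer with one explicit coupling. It uses no convexity and no passage to a limit, and it gives an explicit time after which the conclusion is valid.
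\end{abstract}

\section{INTRODUCTION}

Gromov-Wasserstein (GW) matching looks for a coupling of two probability spaces which distorts their pairwise relations as little as possible \citep{memoli}. \citet{xu} turned it into a clustering method by coupling a graph to a small template with one isolated node per cluster. \citet{cn} proposed representing the graph in this method by its heat kernel. Their main theorem (Theorem 3 there) says that, for the uniform node distribution, a two-node template and large diffusion time, the clusters are the sign classes of the Fiedler vector.

That statement cannot be proved as written, because the template prescribes the cluster sizes and the sign classes need not have those sizes. Here we prove it in two corrected forms, each valid for all graphs satisfying the original hypotheses. One keeps the original algorithm and cuts the Fiedler vector at its median. The other keeps the original conclusion and adjusts the template weights. Both are cases of Theorem~\ref{thm:main}. Theorem~\ref{thm:scope} then determines exactly when the uncorrected statement is true, and shows that no true instance has been lost.

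The simplification comes from noticing that the partition depends only on which entry is larger in each row of an optimal coupling. There is thus no need to find the optimal couplings, or to relate them to those of a limiting problem. We show instead that one wrong label costs more in the Fiedler mode than all the higher modes can repay. The whole argument consists of the calculation preceding Lemma~\ref{lem:energy} and the comparison in Appendix~\ref{app:main}, and it relies only on the spectral theorem.

\paragraph{Related literature.}
The closest work is that of \citet{cn}; we know of no other proof of their theorem and no earlier correction. From their argument we keep the expansion of the objective in Laplacian eigenvectors, and the observations that the constant mode drops out and that the two columns of a coupling contribute equally. Earlier, \citet{delvenne} and \citet{lambiotte} used the dominance of the second eigenvector to obtain sign cuts from Markov stability at large times, in a setting of hard partitions with unconstrained sizes. Median cuts are classical \citep{pothen}, and \citet{chan} proved that the median cut is the balanced partition vector nearest to the Fiedler vector. Subtracting the cut level from a linear objective, as we do below, is the usual device behind the bathtub principle \citep[Theorem 1.14]{liebloss}.

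\citet{vincentcuaz} observed experimentally that GW partitioning misclassifies nodes when the template weights differ from the cluster proportions. The balance property in Theorem~\ref{thm:scope} is an instance of the known sparsity of solutions to concave GW problems \citep{cn,vayer}. None of these results is assumed in our proofs.

\section{SPECTRAL GW LOSS}

\paragraph{Heat Kernels.}
Throughout, $G$ is a connected undirected graph on the nodes $1,\dots,n$, with $n\ge2$ and Laplacian $L=D-A$, where $D$ and $A$ are the degree and adjacency matrices. As in \citet{cn}, the first positive eigenvalue is assumed simple, so the spectrum is
\[
0=\lambda_1<\lambda_2<\lambda_3\le\dots\le\lambda_n .
\]
(If $n=2$, read $\lambda_3=\infty$.) Fix corresponding orthonormal eigenvectors $\phi_1,\dots,\phi_n$ with $\phi_1=\one/\sqrt n$, where $\one$ is the all-ones vector. The \emph{Fiedler vector} is $f=\phi_2$ \citep{fiedler}, and the \emph{heat kernel} at time $t>0$ is $K^t=\sum_r e^{-t\lambda_r}\phi_r\phi_r^T$.

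\paragraph{Matching to a Two-Node Template.}
Let $p=\one/n$, let $q=(q_1,q_2)$ be a probability vector, and put $Q=\mathrm{diag}(q)$. The set $\mathcal C(p,q)$ of \emph{couplings} consists of the nonnegative $n\times2$ matrices with row sums $p$ and column sums $q$. Spectral GW partitioning minimizes
\begin{equation}\label{eq:loss}
\mathrm{Spec}^t(C)=\sum_{i,k}\sum_{j,l}(K^t_{ik}-Q_{jl})^2\,C_{ij}C_{kl}
\end{equation}
over $\mathcal C(p,q)$. A partition is \emph{derived} from a minimizer $C$ by giving each node $i$ a label $j\in\{1,2\}$ for which $C_{ij}$ is largest. For uniform $p$, the template of \citet{cn} has $q=(\frac12,\frac12)$.

\paragraph{Reduction to One Vector.}
The columns of a coupling can be written uniquely as $C_1=(\one+x)/(2n)$ and $C_2=(\one-x)/(2n)$. This identifies $\mathcal C(p,q)$ with
\[
X=\{x\in[-1,1]^n:\ \ip{x}{\one}=n(q_1-q_2)\}.
\]
Node $i$ has label $1$ if $x_i>0$, has label $2$ if $x_i<0$, and is \emph{tied} if $x_i=0$.

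Expand the square in \eqref{eq:loss}. The two squared terms depend only on the marginals $p$ and $q$, and the cross term is
\[
-2\sum_{j=1}^2 q_j\ip{C_j}{K^tC_j}=-2\sum_{r=1}^n e^{-t\lambda_r}\sum_{j=1}^2q_j\ip{C_j}{\phi_r}^2 .
\]
Here $\ip{C_j}{\phi_1}=q_j/\sqrt n$ does not depend on $C$, while $\ip{C_j}{\phi_r}=\pm\ip{x}{\phi_r}/(2n)$ for $r\ge2$. Since $q_1+q_2=1$, we have proved the following.

\begin{lemma}\label{lem:energy}
Up to a constant independent of $C$, the loss $\mathrm{Spec}^t(C)$ equals $-E_t(x)/(2n^2)$, where
\[
E_t(x)=\sum_{r=2}^n e^{-t\lambda_r}\ip{x}{\phi_r}^2 .
\]
In particular, $C$ minimizes \eqref{eq:loss} if and only if $x$ maximizes $E_t$ on $X$.
\end{lemma}

\section{GRAPH PARTITIONING}

\paragraph{Sign Cuts and Median Cuts.}
Write $V_+=\{i:f_i>0\}$ and $V_-=\{i:f_i<0\}$. A two-way partition \emph{agrees with the Fiedler partition} if $V_+$ lies in one cluster and $V_-$ in the other; the sign rule does not place nodes with $f_i=0$. A \emph{median} of $f$ is a number $c$ such that at most $n/2$ entries of $f$ lie strictly above $c$ and at most $n/2$ lie strictly below it.

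\begin{theorem}\label{thm:main}
Suppose that either
\begin{enumerate}
\item[(a)] $c=0$, and $q$ satisfies $|V_+|\le nq_1$ and $|V_-|\le nq_2$; or
\item[(b)] $c$ is a median of $f$, and $q=(\frac12,\frac12)$.
\end{enumerate}
Let $\delta=\min\{|f_i-c|:f_i\ne c\}$, and let
\[
t>\frac{\log(n/\delta)}{\lambda_3-\lambda_2}.
\]
Then every minimizer of \eqref{eq:loss} gives one label to all nodes with $f_i>c$ and the other label to all nodes with $f_i<c$, and none of these nodes is tied.
\end{theorem}

The choice $q_1=|V_+|/n$ always satisfies (a), so the Fiedler partition of every $G$ is a large-time spectral GW partition for a suitable template. Case (b) describes the original algorithm on every $G$.

\paragraph{Scope of the Original Statement.}
The next result compares case (b) with the assertion of \citet{cn}. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:scope}
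Let $q=(\frac12,\frac12)$. For every $t>0$, each minimizer of \eqref{eq:loss} sends $\lfloor n/2\rfloor$ nodes entirely to each column, and the remaining node, if $n$ is odd, is tied. Moreover, with $N=\max(|V_+|,|V_-|)$:
\begin{enumerate}
\item[(i)] If $N\le n/2$, then for all sufficiently large $t$ every derived partition agrees with the Fiedler partition.
\item[(ii)] If $N=(n+1)/2$, then for all sufficiently large $t$ and every minimizer, exactly one of the two ways of breaking the tie gives agreement.
\item[(iii)] If $N>(n+1)/2$, then no derived partition agrees with the Fiedler partition, for any $t>0$.
\end{enumerate}
\end{theorem}

The error in the original proof is in its last step, which takes a column of the coupling to be supported on $V_+$. The entries of that column are at most $1/n$ and must sum to $1/2$, which is impossible when $|V_+|<n/2$.

\section{EXAMPLES}

\paragraph{A Counterexample on Twelve Nodes.}
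Take a clique $S$ on four nodes and a clique $T$ on eight nodes. Join each node of $S$ to two nodes of $T$, using each node of $T$ exactly once. Let $v$ equal $2$ on $S$ and $-1$ on $T$. Then $Lv$ equals $6$ on $S$ and $-3$ on $T$, so $Lv=3v$. A vector $w$ orthogonal to $\one$ and $v$ sums to zero on each clique. Discarding the edges between the cliques therefore gives
\begin{equation}\label{eq:cliques}
\ip{w}{Lw}=\sum_{\text{edges }\{i,k\}}(w_i-w_k)^2\ \ge\ 4\sum_{i\in S}w_i^2+8\sum_{i\in T}w_i^2 .
\end{equation}
Hence $\lambda_2=3$ is simple, $\lambda_3\ge4$, and we may take $f=v/\sqrt{24}$, which has no zero entries. The Fiedler partition is $\{S,T\}$. By Theorem~\ref{thm:scope}, however, the equally weighted template yields two clusters of six nodes for every $t>0$ and every minimizer.

\paragraph{Reweighting the Template.}
On the same graph take $q=(\frac13,\frac23)$. Theorem~\ref{thm:main}(a) applies with $\delta=1/\sqrt{24}$. Since $\log(12\sqrt{24})<4.1$, every minimizer yields $\{S,T\}$ for all $t\ge4.1$.

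\section{DISCUSSION}

The route taken by \citet{cn} replaces the objective by its rescaled limit as $t\to\infty$ and then solves the limiting problem. Completing that route takes two more steps: an extreme-point or compactness argument to transfer the conclusion back to finite $t$, and a description of the limiting maximizers that respects the column sums. The single chain of inequalities \eqref{eq:chain} below replaces the limit and both of these steps. It needs no separate treatment of odd $n$, of zero or repeated entries of $f$, or of nonunique minimizers, and it supplies the time bound.

Like the original theorem, our results concern global minimizers and say nothing about the local minima that a gradient method may reach. Note also that case (a) requires knowing enough about the sizes of the sign classes to choose $q$, whereas case (b) requires no such information.

\appendix

\section{Proofs of Theorems}

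\subsection{Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Put $g=f-c\one$ and $B=\sum_i|g_i|$. Since $f$ is a unit vector orthogonal to $\one$, we have $B\ge\|g\|_2\ge1$. In both cases $c(q_1-q_2)=0$, so $\ip{x}{f}=\ip{x}{g}$ for every $x\in X$.

In both cases $g$ has at most $nq_1$ positive entries and at most $nq_2$ negative entries. We may therefore send the positive nodes entirely to column $1$ and the negative nodes entirely to column $2$, and let any remaining nodes fill the unused capacity. This coupling corresponds to a vector $s\in X$ with $\ip{s}{f}=\ip{s}{g}=B$.

Let $x\in X$ correspond to a minimizer of \eqref{eq:loss}, so that $E_t(s)\le E_t(x)$ by Lemma~\ref{lem:energy}. Then
\begin{equation}\label{eq:chain}
B^2\ \le\ e^{t\lambda_2}E_t(s)\ \le\ e^{t\lambda_2}E_t(x)\ \le\ \ip{x}{g}^2+ne^{-t(\lambda_3-\lambda_2)}\ <\ B\,|\ip{x}{g}|+\delta .
\end{equation}
The first inequality keeps only the term $r=2$ of $E_t(s)$. The third uses $\sum_r\ip{x}{\phi_r}^2=\|x\|_2^2\le n$. The last uses $|\ip{x}{g}|\le B$ and the hypothesis on $t$. Dividing by $B\ge1$ gives
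\[
\Big|\sum_i x_ig_i\Big|\ >\ \sum_i|g_i|-\delta\ \ge\ 0 .
\]
If some term $x_kg_k$ with $g_k\ne0$ were zero or opposite in sign to the sum, the left side would be at most $\sum_{i\ne k}|g_i|\le\sum_i|g_i|-\delta$. So the numbers $x_kg_k$ with $g_k\ne0$ are all positive or all negative, which is the assertion.
\end{proof}

\subsection{Theorem \ref{thm:scope}}

\begin{proof}
Let $x$ maximize $E_t$ on $X$. Suppose that two coordinates $x_i,x_k$ with $i\ne k$ lie in $(-1,1)$. Let $u$ have entries $\varepsilon$ at $i$, $-\varepsilon$ at $k$, and $0$ elsewhere. For small $\varepsilon>0$, both $x+u$ and $x-u$ lie in $X$. As $u$ is nonzero and orthogonal to $\one$, we have $E_t(u)>0$, and hence
\[
E_t(x+u)+E_t(x-u)=2E_t(x)+2E_t(u)>2E_t(x),
\]
contradicting maximality. Thus all coordinates of $x$ but at most one are $\pm1$. Since $\sum_ix_i=0$, an exceptional coordinate is an integer, so it is $0$, and the values $1$ and $-1$ occur equally often. This proves the first assertion.

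Each derived cluster therefore has at most $(n+1)/2$ nodes, which gives (iii). Part (i) is Theorem~\ref{thm:main}(a) with $q=(\frac12,\frac12)$.

For (ii), replace $f$ by $-f$ if necessary so that $|V_+|=(n+1)/2$. The smallest positive entry $c$ of $f$ is a median, and the nodes with $f_i<c$ are the $(n-1)/2$ nodes outside $V_+$. By Theorem~\ref{thm:main}(b), for large $t$ these nodes are untied and share a label. By the first assertion, $V_+$ then consists of the tied node and $(n-1)/2\ge1$ nodes with the other label. Placing the tied node with the rest of $V_+$ gives agreement with the Fiedler partition, and the opposite choice divides $V_+$.
\end{proof}

\end{document}
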